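\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\UU{{\mathcal U}}
\def\ee{{\mathrm e}}
\def\score{\operatorname{sc}}

\begin{document}
\title{How well can a sorted table find Approximate Nearest Neighbors\\ in high dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear-space data structure of Avarikioti, Emiris, Psarros and Samaras stores every point once, under a key that ignores the other points. It is therefore a table sorted by a data-independent order. We study how far such tables can be improved for $c$-approximate Euclidean nearest neighbor search, on $n$ points with polynomially bounded dimension and integer coordinates.

We construct one random order, independent of the data, the search radius and $c$, whose table has query exponent $(2c^2-1)/c^4$. This holds for every dataset and every query whose nearest neighbor lies outside an exceptional set of $o(n)$ points. On arbitrary datasets, this exponent was previously obtained by data-dependent hashing. Here only the search adapts: it moves the query towards the mean of a few points of the current bucket. Copying $o(n)$ points into additional tables removes the exceptions.

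The exponent is optimal for every data-independent order, even if the query algorithm reads the table adaptively and has unlimited computing power. For a single table with no exceptional points, the best exponent lies between $4/(c^2+3)$ and $4c^2/(c^2+1)^2$. Hence exceptions are unavoidable when $c>\sqrt{3/2}$.
\end{abstract}

\section{Introduction}

This paper concerns Euclidean Approximate Nearest Neighbor search in high dimension, when there is room for little more than the points themselves. Given a set $P$ of $n$ points and a query $q$, the \emph{$c$-ANN problem} asks for $x\in P$ with $\|x-q\|\le c\min_{p\in P}\|p-q\|$. Data and queries belong to $\UU=\{0,\dots,D\}^d$, where $d,D\le n^{O(1)}$. The factor $c>1$ is fixed as $n\to\infty$. Probabilities refer to a fixed dataset and query, and running times to a real RAM with floor, exponential and logarithm.

Avarikioti, Emiris, Psarros and Samaras~\cite{AEPS16} use Locality Sensitive Hashing (LSH) to give each point a key in the Hamming cube of dimension $\log n$. A query examines the buckets whose keys are close to its own. For a given radius and $c=1+\epsilon$, they obtain linear space and query exponent $1-\delta$, with $\delta\approx0.05\,\epsilon^2$ for small $\epsilon$. If the points are sorted by key, each bucket can be found by binary search. Up to a logarithmic factor, their structure thus belongs to the following class, whatever the LSH family, key length or probing rule.

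\begin{dfn}[Sorted table]
A \emph{sorted table} is given by a random total order on $\UU$, drawn independently of $P$. It stores $P$ in increasing order, one point per cell. The query algorithm knows the order, reads cells adaptively, and returns a point that it has read.
\end{dfn}

Two exponents organize the earlier work on near-linear space:
$$
\rho_0=\frac{4c^2}{(c^2+1)^2}=1-\epsilon^2+O(\epsilon^3),\qquad
\rho=\frac{2c^2-1}{c^4}=1-4\epsilon^2+O(\epsilon^3).
$$
Following~\cite{Pan06,Kap15}, data-independent buckets reached query exponent $\rho_0$~\cite{ALRW17,Chr17}. The exponent $\rho$ was obtained in~\cite{ALRW17} by the data-dependent method of~\cite{AR15}, which extracts dense clusters and recenters them at every node of a tree. These structures are built for a given radius and a given $c$. The matching lower bound in~\cite{ALRW17} concerns list-of-points structures, whose lists and probes are chosen independently of the data. Outside that model, function inversion gives exponents below $\rho$, at the price of polynomially superlinear preprocessing~\cite{McC24}; see also~\cite{DGYZ26}.

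Sorting has its own history in this area. Yao~\cite{Yao81} asked whether tables should be sorted for membership queries. In fixed dimension, one shifted Z-order suffices for $c$-ANN~\cite{Chan06}, but the cost is exponential in $d$. Locality-sensitive orderings~\cite{CHJ20,Fil22}, sorted permutations of hash bits~\cite{Cha02} and LSH forests~\cite{BCG05} use many orders. In~\cite{ARN17}, storing data-dependent pivots in a forest of polynomially many trees improves on classical LSH, without reaching the optimal data-dependent exponent.

Our main result is that the exponent $\rho$ needs no data-dependent partition of space.

\begin{thm}\label{thm:one}
There is a random order on $\UU$, described by $dn^{o(1)}$ words and with comparison time $dn^{o(1)}$, with the following property. Every set $P$ of $n$ points has a subset $P^*$ of size at most $n/\ln^2n$ such that, for every $c>1$ and query $q$, the sorted table solves $c$-ANN with probability $1-o(1)$
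\begin{itemize}
\item[(a)] in time $dn^{\rho+o(1)}$, if $q$ has a nearest neighbor outside $P^*$;
\item[(b)] in time $dn^{\rho_0+o(1)}$, for arbitrary $q$.
\end{itemize}
\end{thm}

The authors of~\cite{AEPS16} ask for a practical data-dependent variant of their method. The next variant is simple to describe, although its $n^{o(1)}$ factors are too large for us to claim practicality. Its only data-dependent decision is which points to copy.

\begin{thm}\label{thm:copy}
With probability $1-o(1)$, one can build in time $dn^{1+o(1)}$ a collection of $O(\log n)$ tables, each sorted by such an order, with $n+o(n)$ cells in total. For every $c>1$ and every query, they solve $c$-ANN in time $dn^{\rho+o(1)}$ with probability $1-o(1)$.
\end{thm}

Our lower bounds count only the cells read, and place no restriction on how they are chosen.

\begin{thm}\label{thm:lower}
Let $d=\lceil\ln^2n\rceil$ and $D=n^2$. Consider any sorted table whose query algorithm reads at most $T$ cells. Say that $p\in P$ is \emph{served} if every query with nearest neighbor $p$ receives a $c$-approximate answer with probability at least $1/2$.
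\begin{itemize}
\item[(a)] If at least half of the points of every dataset are served, then $T\ge n^{\rho-o(1)}$.
\item[(b)] If all points of every dataset are served, then $T\ge n^{4/(c^2+3)-o(1)}$.
\end{itemize}
\end{thm}

Thus, within sorted tables, the constant $0.05$ of~\cite{AEPS16} can be raised to $1$ for all points and to $4$ for almost all points, and it cannot exceed $4$. Moreover, $4/(c^2+3)>\rho$ when $c^2>3/2$, so the set $P^*$ cannot be dispensed with. As $c\to\infty$, the optimal exponent is $(2+o(1))/c^2$ with exceptions and $(4+o(1))/c^2$ without them.

Section~\ref{sec:ds} constructs the order and proves Theorems~\ref{thm:one} and~\ref{thm:copy}. Section~\ref{sec:lb} proves Theorem~\ref{thm:lower}. We end with open questions.

\section{Data structures}\label{sec:ds}

Points are sorted by a sequence of increasingly fine hash labels. Suppose that one label shrinks the bucket of $p$ by a factor $\ee^h$. We show that, for most $p$, the new bucket contains a cluster around $p$ whose radius is controlled by $h$. Moving the query towards this cluster lets it guess the next label of $p$ among about $\ee^{\rho h}$ candidates. The values $h$ add up to at most $\ln n$, so about $n^\rho$ attempts suffice.

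Throughout, $n$ is sufficiently large, $L=\ln n$, and
$$
\eta=L^{-0.1},\quad \gamma=L^{-0.5},\quad \beta=L^{-5},\quad \phi=\ee^{-L^{0.4}},\quad
k=\lceil\eta^{-3}\rceil,\quad m=\lceil L^{0.9}\rceil,\quad W=L^7 .
$$
We often use that $\ee^{-1/\eta}\le\beta$.

\subsection{The order}

Our hash function is the Poisson functional representation~\cite{LE18} of a Gaussian channel, applied after a random projection. It is a smooth relative of ball carving~\cite{AI08}.

A \emph{level with precision $t$} has an $m\times d$ matrix $G$ with independent $N(0,1/m)$ entries and a uniform shift $v\in[0,W)^m$. The \emph{box} of $x\in\RR^d$ is $\lfloor(\sqrt t\,Gx+v)/W\rfloor$, and its position in the box is $y(x)=(\sqrt t\,Gx+v)\bmod W$.

The level also has the arrival times $a_1<a_2<\cdots$ of a unit-rate Poisson process, and independent points $z_1,z_2,\ldots\sim N(0,W^2I_m)$. Let $\kappa(y,\cdot)$ be the density of $N(y,I_m)$ with respect to $N(0,W^2I_m)$. Define scores and a winning index by
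$$
\score_i(x)=\frac{a_i}{\kappa(y(x),z_i)},\qquad i(x)=\arg\min_i\score_i(x).
$$
The \emph{label} of $x$ consists of its box and $i(x)$. Given $G$ and $v$, the mapping theorem shows that the pairs $(\score_i(x),z_i)$ form a Poisson process of intensity $ds\otimes N(y(x),I_m)$. Consequently:
\begin{itemize}
\item the expected number of scores below $M$ is $M$;
\item the least score is a standard exponential variable, independent of $z_{i(x)}\sim N(y(x),I_m)$.
\end{itemize}

We take independent levels $j=1,\dots,\Lambda$ with precisions $t_j=(1+\gamma)^{j-1}/(ndD^2)$, stopping when $t_\Lambda\ge n$. Thus $\Lambda=O(L^{1.5})$. Points are ordered lexicographically by their label sequences, with ties broken by their coordinates. A \emph{level-$j$ bucket} consists of the points of $P$ with given first $j$ labels. It is an interval of the table, so binary search lets us count it and sample from it.

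In the actual structure, each level keeps only its first $N=\lceil 8L(\ee W)^m\rceil=n^{o(1)}$ indices. This gives the description size and comparison time in Theorem~\ref{thm:one}. With probability $1-1/n$, all least scores of $P\cup\{q\}$ are at most $4L$, and $a_N>4L(\ee W)^m$ in every level. Since $\kappa\le(\ee W)^m$, truncation then changes none of their labels. It can only improve the rank of a retained index, so we analyze the infinite sequences.

Call a pair $x,x'$ \emph{distorted} if $\|G(x-x')\|^2\notin[1-\eta,1+\eta]\,\|x-x'\|^2$. By the usual $\chi^2$ bound, this has probability at most $\zeta=2\ee^{-L^{0.7}/8}$. Put
$$
M(\tau)=\exp\big((1+3\eta)\tau+2\eta^{-2}\big).
$$
The following estimates are in the spirit of the Poisson matching lemma~\cite{LA21}.

\begin{lem}\label{lem:level}
Fix $p,u\in\RR^d$, draw a level with precision $t$, and let $\tau=t\|p-u\|^2/2$.
\begin{itemize}
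\item[(i)] The labels of $p$ and $u$ differ with probability $O(\sqrt\tau)$.
\item[(ii)] Let $\tau\le L$. With probability $1-O(\beta)$, the two points share a box, $\score_{i(p)}(u)\le M(\tau)$, and this score is among the $M(\tau)/\beta$ smallest scores of $u$.
\item[(iii)] For $0<\theta\le1/2$ and $M>0$, the probability that they share a box and $\score_{i(p)}(u)\le M$ is at most $\zeta+2M^\theta\ee^{-(1-\eta)\theta(1-\theta)\tau}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $w=\sqrt t\,G(p-u)$, so that $\EE\|w\|^2=2\tau$. Given $G$, the boxes differ with probability at most $\sqrt m\|w\|/W$. Fix $G,v$ for which they agree. Then
\begin{equation}\label{eq:score}
\score_{i(p)}(u)=E\exp\big(\|w\|^2/2+\langle g,w\rangle\big),
\end{equation}
where $E=\score_{i(p)}(p)$ is standard exponential and $g=z_{i(p)}-y(p)$ is an independent standard Gaussian.

(i) Another index, with $p$-score $s>E$ and Gaussian offset $g'$, has a smaller $u$-score exactly when $s<E\ee^{\langle g-g',w\rangle}$. The expected number of such indices is $\EE(\ee^{\langle g-g',w\rangle}-1)_+$, which is $O(\|w\|)$ for $\|w\|\le1$. So, for every $w$, the labels differ with probability $O(\|w\|)$. Now average over $G$.

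(ii) Except with probability $O(\beta)$, the pair is undistorted, the boxes agree, $E\le1/\eta$, and $\langle g,w\rangle\le\eta\|w\|^2/2+\eta^{-2}$. The last bound is Markov's inequality for $\ee^{\eta\langle g,w\rangle}$. Then~\eqref{eq:score} is at most $M(\tau)$. By Markov's inequality again, $u$ has more than $M(\tau)/\beta$ scores below $M(\tau)$ with probability at most $\beta$.

(iii) The moment of order $-\theta$ of~\eqref{eq:score} is $\Gamma(1-\theta)\ee^{-\theta(1-\theta)\|w\|^2/2}$, and $\Gamma(1-\theta)<2$. Apply Markov's inequality when the pair is undistorted.
\end{proof}

\subsection{Large buckets contain clusters}

For $p\in P$, let $S_j$ be its level-$j$ bucket, with $S_0=P$. Define $h_j$ and $R_j$ by
$$
h_j=\ln\frac{|S_{j-1}|}{|S_j|},\qquad \frac{t_jR_j^2}{2}=(1+10\eta)(h_j+2\eta^{-2}).
$$
In this subsection and the next, we only assume $|P|\le n$. Hence $\sum_jh_j\le L$.

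A \emph{sample} from $S_j$ consists of $k$ independent uniform points $x_1,\dots,x_k$ of $S_j$, with mean $\bar x$. It is \emph{tight} for $p$ if
$$
\|p-\bar x\|^2\le R_j^2\qquad\text{and}\qquad\frac1k\sum_l\|x_l-\bar x\|^2\le R_j^2 .
$$

\begin{lem}\label{lem:cluster}
Fix $P$ and $j$, and let $p$ be uniform in $P$. With probability $1-O(\beta)$ over $p$ and the order, either $h_j>L^{0.6}$, or a sample from $S_j$ is tight for $p$ with probability at least $2\phi$.
\end{lem}

The proof uses the pathwise relation between information and estimation error~\cite{VW12}. Decomposing a measure along such a path is Eldan's stochastic localization~\cite{Eld20}.

\begin{proof}
Condition on the earlier levels and on $S=S_{j-1}$, so that $p$ is uniform in $S$. Write $h=h_j$ and $t=t_j$. In the first three steps, condition also on the matrix and shift of level $j$.

\emph{Step 1: bucket size bounds information.} Let $z=z_{i(p)}$, and set
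$$
\bar\kappa(z)=\frac1{|S|}\sum_{x\in S}\kappa(y(x),z),\qquad \iota=\ln\frac{\kappa(y(p),z)}{\bar\kappa(z)}.
$$
All points of a level-$j$ bucket $C\subseteq S$ have the same vector $z=z_C$. For every outcome of the level,
$$
\EE_p\,\ee^{\iota-h}=\sum_C\frac{|C|}{|S|}\cdot\frac1{|S|}\sum_{x\in C}\frac{\kappa(y(x),z_C)}{\bar\kappa(z_C)}\le\sum_C\frac{|C|}{|S|}=1 .
$$
Therefore $\iota\le h+1/\eta$, except with probability $\beta$.

\emph{Step 2: information bounds the distance to one of a few centers.} Draw an independent Brownian bridge $(\xi_s)_{0\le s\le1}$ in $\RR^m$, and put $Y_s=sz+\xi_s$. Given $p$, we have $z\sim N(y(p),I_m)$. Hence $Y_s=s\,y(p)+B_s$, where $B$ is a Brownian motion independent of $p$. Let
$$
f_s(x)=\exp\big(\langle y(x),Y_s\rangle-s\|y(x)\|^2/2\big),\qquad
Z_s=\frac1{|S|}\sum_{x\in S}f_s(x),\qquad
\mu_s=\frac{\sum_{x\in S}f_s(x)\,y(x)}{|S|\,Z_s}.
$$
It\^o's formula gives $d\ln Z_s=\langle\mu_s,dY_s\rangle-\frac12\|\mu_s\|^2ds$. Since $\iota=\ln(f_1(p)/Z_1)$, it follows that
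$$
\iota=\frac Q2+X,\qquad Q=\int_0^1\|y(p)-\mu_s\|^2ds,\qquad X=\int_0^1\langle y(p)-\mu_s,dB_s\rangle .
$$
The exponential supermartingale satisfies $\EE\,\ee^{-\eta X-\eta^2Q/2}\le1$. So $X\ge-\eta Q/2-\eta^{-2}$, except with probability $\beta$. Together with Step 1, this yields
$$
Q\le(1-\eta)b^2,\qquad\text{where } b^2=\frac{2(h+2\eta^{-2})}{(1-\eta)^2}.
$$
In that case, $\|y(p)-\mu_s\|\le b$ on a set of times of measure at least $\eta$. Independent uniform times $s_1,\dots,s_k$ all miss this set with probability at most $(1-\eta)^k\le\beta$. Thus, with probability at least $1-3\beta$, the point $y(p)$ lies in one of the $k$ balls of radius $b$ centered at $\mu_{s_1},\dots,\mu_{s_k}$. Once the level, bridge and times are fixed, these balls depend on $p$ only through its bucket.

\emph{Step 3: the center can be a mean of data points.} Call a point $x$ of a bucket $C$ \emph{central} if there is $A\subseteq C$, with $|A|\ge\beta|C|/k$, whose mean position $o=|A|^{-1}\sum_{x'\in A}y(x')$ satisfies
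$$
\|y(x)-o\|\le b,\qquad \frac1{|A|}\sum_{x'\in A}\|y(x')-o\|^2\le b^2 .
$$
A ball of radius $b$ contains the positions of fewer than $\beta|C|/k$ non-central points of $C$. Otherwise these points would form a set $A$ of variance at most $b^2$. One of them would lie within $b$ of its mean, and so be central. By Step 2, $p$ is therefore central with probability at least $1-4\beta$.

Suppose that $p$ is central, with witness $A$. A sample lies in $A$ with probability at least $(\beta/k)^k$. Condition on this, and let $\bar y$ be the mean of the $y(x_l)$. By Markov's inequality,
$$
\Pr\Big[\frac1k\sum_l\|y(x_l)-o\|^2>(1+\eta)b^2\Big]\le1-\frac\eta2,\qquad
\Pr\big[\|\bar y-o\|>2\eta b\big]\le\frac1{4\eta^2k}\le\frac\eta4 .
$$
Hence, with probability at least $(\beta/k)^k\eta/4\ge3\phi$, the sample satisfies
\begin{equation}\label{eq:proj}
\sigma_y^2:=\frac1k\sum_l\|y(x_l)-\bar y\|^2\le(1+\eta)b^2,\qquad\|y(p)-\bar y\|\le(1+2\eta)b .
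\end{equation}

\emph{Step 4: undoing the projection.} If $h\le L^{0.6}$, then $|S_j|\ge\ee^{-L^{0.6}}|S|$. Summing over pairs in $S$, we get
$$
\Pr[\,h\le L^{0.6}\text{ and }p,x_1\text{ is distorted}\,]\le\ee^{L^{0.6}}\zeta .
$$
Given their bucket, $p,x_1,\dots,x_k$ are exchangeable. So the probability that $h\le L^{0.6}$ and some pair among them is distorted is at most $(k+1)^2\ee^{L^{0.6}}\zeta\le\beta\phi$. Except for a set of $p$ and orders of probability $\beta$, this event has probability at most $\phi$ over the sample.

It remains to check that a sample satisfying~\eqref{eq:proj}, with no distorted pair, is tight. Points in one bucket share a box, so $y(x)-y(x')=\sqrt t\,G(x-x')$. Put $\sigma^2=\frac1k\sum_l\|x_l-\bar x\|^2$. The identities
$$
\sigma^2=\frac1{2k^2}\sum_{l,l'}\|x_l-x_{l'}\|^2,\qquad \|p-\bar x\|^2=\frac1k\sum_l\|p-x_l\|^2-\sigma^2,
$$
and their counterparts for positions, give
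$$
t\sigma^2\le\frac{\sigma_y^2}{1-\eta},\qquad
t\|p-\bar x\|^2\le\frac{\|y(p)-\bar y\|^2+\sigma_y^2}{1-\eta}-\frac{\sigma_y^2}{1+\eta}.
$$
Both are at most $(1+7\eta+O(\eta^2))b^2\le tR_j^2$.
\end{proof}

Call $p$ \emph{good} if, at every level with $h_j\le L^{0.6}$, a sample from $S_j$ is tight for $p$ with probability at least $\phi$. This property involves neither the query nor $c$.

\subsection{The query algorithm}

The algorithm first checks whether $q\in P$. It then performs $\lceil n^\rho\ee^{L^{0.95}}\rceil$ independent walks, and returns the closest point seen.

A walk picks $j\in\{1,\dots,\Lambda\}$ uniformly, and starts in the bucket given by the first $j$ labels of $q$. While its bucket is nonempty, it repeats the following steps.
\begin{enumerate}
\item Draw a sample from the bucket and compute its distances to $q$. Stop if $j=\Lambda$.
\item By a fair coin, set $u=q$ or $u=(1-c^{-2})q+c^{-2}\bar x$.
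\item Pick $a\in\{1,\dots,N\}$ with probability proportional to $1/a$. In level $j+1$, form the label consisting of the box of $u$ and the index of its $a$-th smallest score. Move to the sub-bucket with this label, and increase $j$.
\end{enumerate}
Each walk takes time $dn^{o(1)}$.

Guessing the neighbor's bucket at a cost given by an entropy goes back to~\cite{Pan06}. Moving a query towards retrieved points is a classical heuristic~\cite{Roc71}, recently applied to binary LSH in~\cite{CCD26}. The weight $c^{-2}$ is explained by the next lemma.

\begin{lem}\label{lem:move}
Let $r=\|p-q\|$. Suppose that a sample from $S_j$ is tight for $p$ and has no point within distance $cr$ of $q$. Then $u=(1-c^{-2})q+c^{-2}\bar x$ satisfies $\|p-u\|^2\le\rho R_j^2$.
\end{lem}

\begin{proof}
We have $\|q-\bar x\|^2=\frac1k\sum_l\|q-x_l\|^2-\frac1k\sum_l\|x_l-\bar x\|^2\ge c^2r^2-R_j^2$. With $\lambda=c^{-2}$,
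$$
\|p-u\|^2=(1-\lambda)r^2+\lambda\|p-\bar x\|^2-\lambda(1-\lambda)\|q-\bar x\|^2\le(2\lambda-\lambda^2)R_j^2=\rho R_j^2,
$$
because the terms in $r^2$ cancel.
\end{proof}

\begin{lem}\label{lem:walk}
Fix $P$, $p\in P$ and $q$. The probability that $p$ is good and the algorithm finds no point within distance $c\|p-q\|$ of $q$ is $O(L^{-3.5})$.
\end{lem}

\begin{proof}
We may assume $r=\|p-q\|\ge1$. Call a point \emph{near} if it is within $cr$ of $q$. Put $\tau_j=t_jr^2/2$. Let $j_0$ be the last level with $\tau_j\le L^{-8}$, and $j_1$ the first with $\tau_j\ge L^{0.55}$. Both exist, and $j_1-j_0=O(L^{0.5}\log L)$. By Lemma~\ref{lem:level}(i), the first $j_0$ labels of $p$ and $q$ agree, except with probability $O(L^{-4}/\gamma)=O(L^{-3.5})$.

For $j_0\le j<j_1$, define the \emph{useful} outcomes of steps 1 and 2 in the bucket $S_j$ as follows.
\begin{itemize}
\item If $h_j>L^{0.6}$, they are those in which the coin chooses $u=q$.
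\item Otherwise, the sample must be tight and have no near point, and the coin must choose the moved query.
\end{itemize}
Every useful outcome has
$$
t_{j+1}\|p-u\|^2/2\le\min\big\{L,\ (1+12\eta)\rho h_j+3\eta^{-2}\big\}.
$$
In the first case this holds because $\tau_{j+1}\le2L^{0.55}$, and in the second by Lemma~\ref{lem:move}.

The useful outcomes are determined by the first $j$ levels, so level $j+1$ is independent of them. Apply Lemma~\ref{lem:level}(ii) to each, followed by Markov's inequality. Except with probability $O(\beta)$ over level $j+1$, at least half of them, counted by probability, put $u$ in the box of $p$ and give the index of $p$ rank at most
$$
K_j=\exp\big((1+16\eta)\rho h_j+O(\eta^{-2})\big).
$$
So, except with probability $O(L^{-3.5})$, the first $j_0$ labels agree and this conclusion holds for all $j_0\le j<j_1$. Fix such an order for which $p$ is good.

Let $j^*$ be the first level $j\ge j_0$ at which a sample from $S_j$ contains a near point with probability at least $\phi/2$. We claim that $j^*\le j_1$. Among the last $\lceil1/\gamma\rceil$ levels up to $j_1$, one has $h_j\le L^{0.5}$, and all have $\tau_j\ge L^{0.55}/3$. At that level, $R_j^2\le6L^{-0.05}r^2$. A tight sample contains a point within $\sqrt2R_j$ of $p$, and this point is near for large $n$. The claim follows because $p$ is good.

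For $j_0\le j<j^*$, a useful outcome has probability at least $\phi/4$. Hence a walk in $S_j$ moves to $S_{j+1}$ with probability at least $\phi/(8K_j(1+\ln N))$. Since $\sum_jh_j\le L$, one walk starts in $S_{j_0}$, reaches $S_{j^*}$ and sees a near point with probability at least
$$
\frac1\Lambda\cdot\frac\phi2\prod_{j=j_0}^{j^*-1}\frac{\phi}{8K_j(1+\ln N)}\ \ge\ \exp\big(-\rho L-O(L^{0.9}\log L)\big).
$$
Thus all walks fail with probability less than $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
By Lemma~\ref{lem:cluster}, a uniform $p\in P$ fails to be good with probability $O(\Lambda\beta)=O(L^{-3.5})$. Let $P^*$ consist of the points that fail to be good with probability more than $1/L$ over the order. Then $|P^*|=O(nL^{-2.5})\le n/L^2$. Apply Lemma~\ref{lem:walk} to a nearest neighbor outside $P^*$.
\end{proof}

\subsection{The exceptional points}

The exceptional points can be found either by a slower search in the same table, or by copying them.

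\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Let $p$ be a nearest neighbor, at distance $r\ge1$. We run the following search for every power $r'$ of $1+\eta$ in $[1,2D\sqrt d]$, and return the closest point seen. It suffices to analyze the guess with $r\le r'\le(1+\eta)r$.

Put $\tau_j=t_jr'^2/2$. Let $j_0$ be the last level with $\tau_j\le L^{-8}$, and $j_2$ the first with $\sum_{j_0<j\le j_2}\tau_j\ge\rho_0L$. Then $\tau_{j_2}=O(L^{0.5})$ and $j_2-j_0=O(L^{0.5}\log L)$. Up to level $j_0$, accept only the label of $q$. For $j_0<j\le j_2$, accept the labels that consist of the box of $q$ and an index of $q$-score at most $M(\tau_j)$. Scan the level-$j_2$ buckets all of whose labels are accepted.

By Lemma~\ref{lem:level}(i) and (ii), the bucket of $p$ is accepted with probability $1-o(1)$. The expected number of accepted label sequences is at most $\prod_jM(\tau_j)=n^{\rho_0+o(1)}$.

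For a point farther than $cr$ from $q$, use Lemma~\ref{lem:level}(iii) with $\theta=(c^2-1)/(2c^2)$. Its label at level $j$ is accepted with probability at most
$$
\exp\Big(-\frac{(c^2-1)^2}{4c^2}\tau_j+O(\eta\tau_j+\eta^{-2})\Big),
$$
where $\zeta$ is absorbed because $\tau_j=O(L^{0.5})$. The product over the levels is $n^{\rho_0-1+o(1)}$. By Markov's inequality, with probability $1-o(1)$ there are only $n^{\rho_0+o(1)}$ accepted sequences and accepted far points. We may therefore stop each guess after time $dn^{\rho_0+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
Let $P_1=P$. Sort $P_i$ by a fresh order, with parameters still determined by $n$. For each $p\in P_i$ and each level with $h_j\le L^{0.6}$, draw $\lceil L^2/\phi\rceil$ samples. The point \emph{passes} if, at each such level, at least a $1.5\phi$ fraction of the samples are tight. Let $P_{i+1}$ consist of the points that do not pass; they also remain in table $i$. This takes time $dn^{o(1)}$ per point.

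By Chernoff's bound, a point that is not good passes with probability $\ee^{-\Omega(L^2)}$. By the same bound and Lemma~\ref{lem:cluster}, $\EE|P_{i+1}|=O(L^{-3.5})\,\EE|P_i|$. So, with probability $1-o(1)$, we have $\sum_{i\ge2}|P_i|\le n/L^2$, the set $P_{\lceil L\rceil}$ is empty, and every point is good in some table.

A query runs the walks in all tables. The order of table $i$ is independent of $P_i$, so Lemma~\ref{lem:walk} applies to the nearest neighbor in each table that contains it. A union bound adds $O(L^{-2.5})$ to the failure probability.
\end{proof}

\paragraph*{Discussion on parameters.} The order depends only on $n,d,D$, so each query may choose its own $c$. Keeping the single table in a balanced search tree with subtree sizes supports insertions and deletions in time $dn^{o(1)}$, as long as at most $n$ points are present. For binary vectors under the Hamming distance, Theorems~\ref{thm:one}, \ref{thm:copy} and~\ref{thm:lower}(a) hold with $c$ in place of $c^2$.

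\section{Lower bounds}\label{sec:lb}

Inserting a point shifts all later cells, so an adaptive algorithm could conceivably locate it by reading distant cells. We first show that, on random data, this gives almost no advantage. A \emph{block} is an interval of the order.

\begin{lem}\label{lem:reads}
Fix an order, a query and a deterministic algorithm. Let $\mu$ be a distribution on $\UU$, let $I$ be a block with $\mu(I)\ge L/n$, and let $p\in I$. For independent $x_1,\dots,x_n\sim\mu$, put $X=\{x_1,\dots,x_n\}$ and $P=\{p,x_2,\dots,x_n\}$, as multisets. Then
$$
\Pr[\text{the run on $P$ reads a point of }I]\le\Pr[\text{the run on $X$ reads a point of }I]+L^{-1/2}.
$$
\end{lem}

\begin{proof}
Replace $p$ by a point drawn from $\mu$ conditioned on $I$, obtaining $P'$. The points of $I$ occupy the same cells in the tables of $P$ and $P'$, and all other cells agree. So one run reads a point of $I$ if and only if the other does. The law of $P'$ has density $|X\cap I|/(n\mu(I))$ with respect to the law of $X$. This density has mean $1$ and variance at most $1/L$, which bounds the total variation distance by $L^{-1/2}$.
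\end{proof}

In the instances below, the points are distinct with probability $1-o(1)$. On tables with repetitions, we let the algorithm make any $T$ reads.

\subsection{Serving most points}

After Lemma~\ref{lem:reads}, the argument is the hypercontractive one of~\cite{PTW10,ALRW17}. We use the following form of hypercontractivity~\cite[Chapter 10]{OD14}. Let $\mu$ be uniform on $\{0,1\}^d$, let $p\sim\mu$, and obtain $q$ by flipping each bit independently with probability $(1-\alpha)/2$, where $0<\alpha<1$. For all sets $A,B$ and all $\theta>0$,
\begin{equation}\label{eq:hyper}
\Pr[p\in A,\ q\in B]\le\mu(A)^{1/(1+\theta)}\mu(B)^{\omega},\qquad \omega=\frac{\theta}{\theta+\alpha^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix $\alpha\in(1-c^{-2},1)$. Draw $p,q$ as above, and add $n-1$ independent points from $\mu$. By Hoeffding's inequality, with probability $1-o(1)$ the point $p$ is the only valid answer. Given the dataset, $p$ is a uniform element of it. Hence the algorithm reads $p$ with probability at least $1/4-o(1)$. Fix an order and coins that achieve this.

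Let $K$ be a power of two in $[n/(2L),n/L]$, and divide the order into $K$ blocks of measure $1/K$. Apply Lemma~\ref{lem:reads} for each $p,q$, and average. We obtain a fixed table $X$ on which the run with query $q$ reads from the block of $p$ with probability at least $1/5$.

Let $B_I$ be the set of queries whose run on $X$ reads from block $I$. Then $\sum_I\mu(B_I)\le T$. By~\eqref{eq:hyper} and concavity,
$$
\frac15\le\sum_IK^{-1/(1+\theta)}\mu(B_I)^\omega\le K^{\theta/(1+\theta)}\Big(\frac TK\Big)^\omega=\Big(\frac{T}{K^{(1-\alpha^2)/(1+\theta)}}\Big)^\omega .
$$
Thus $T\ge n^{(1-\alpha^2)/(1+\theta)-o(1)}$. Let $\theta\to0$ and $\alpha\to1-c^{-2}$, and note that $1-(1-c^{-2})^2=\rho$.
\end{proof}

\subsection{Serving all points}

Here the hard dataset surrounds the query, with one point closer than all the others.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Assume $T\le n$, and fix $s>c^2$. We work on the torus $[0,n)^d$ with its uniform probability measure, and represent $x$ by the grid point $\lfloor nx\rfloor\in\UU$. Let $q$ be uniform, let $p=q+g$, and let the other points be $q+\sqrt s\,g_i$, for independent standard Gaussians $g,g_i$. With probability $1-o(1)$, nothing wraps around the torus and $p$ is the only valid answer. Fix an order and coins for which $p$ is read with probability $1/2-o(1)$.

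For $A\subseteq\UU$ and $v>0$, let $F^A_v(q)$ be the probability that the representative of $q+\sqrt v\,g$ lies in $A$. Given $q$, divide the order into blocks $I$ with $L/n\le F^I_s(q)\le3L/n$. This is possible because each grid point has probability below $1/n$. Apply Lemma~\ref{lem:reads}, and choose the best table $X$ for each $q$. We obtain at most $T$ blocks for each $q$, which contain $p$ with overall probability at least $1/3$.

Number $\UU$ in increasing order, and put $\ell=\lceil\log_2|\UU|\rceil=O(L^3)$. Each block is a disjoint union of at most $2\ell$ dyadic intervals. Set $H=\ln(12\ell T)$ and $H'=\ln(n/(3L))$. Discarding the selected dyadic intervals with $F^A_1(q)<\ee^{-H}$ loses probability at most $1/6$. Hence
$$
\sum_{A\text{ dyadic}}\int F_1^A\cdot\mathbf 1\big[F_1^A\ge\ee^{-H},\ F_s^A\le\ee^{-H'}\big]\ge\frac16,
\qquad\text{whereas}\qquad \sum_{A\text{ dyadic}}\int F_1^A\le\ell+1 .
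$$
So for some nonempty $A$, the event in brackets has probability at least $1/(6\ell+6)$ under the density proportional to $F_1^A$. Fix this $A$ and write $F_v=F_v^A$.

The function $F_v$ is smooth and positive, and $\partial_vF_v=\frac12\Delta F_v$. Moreover,
\begin{equation}\label{eq:grad}
\|\nabla\ln F_v\|^2\le\frac2v\ln\frac1{F_v}.
\end{equation}
Indeed, $\sqrt v\,\nabla\ln F_v$ is the mean $a$ of $g$ conditioned on an event of probability $F_v$. Jensen's inequality for $\ee^{\langle a,g\rangle}$ gives $\ee^{\|a\|^2}\le\ee^{\|a\|^2/2}/F_v$.

Put $\theta=L^{-1/2}$, and define a penalty $V$ and a probability density $\nu$ by
$$
V=\big(\ln(1/F_1)-H\big)_++\big(H'-\ln(1/F_s)\big)_+,\qquad \nu\propto F_1\ee^{-\theta V}.
$$
Since $V=0$ on the event above, $\EE_\nu\ee^{\theta V}\le6\ell+6$, and so $\EE_\nu V=o(L)$. Therefore
\begin{equation}\label{eq:ends}
\EE_\nu\ln(1/F_1)\le H+o(L),\qquad \EE_\nu\ln(1/F_s)\ge L-o(L).
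\end{equation}
The density $\nu$ is positive and Lipschitz. The second term of $V$ vanishes unless $\ln(1/F_s)\le L$. Thus~\eqref{eq:grad} gives, almost everywhere,
$$
\|\nabla\ln\nu\|\le(1+\theta)\sqrt{2\ln(1/F_1)}+\theta\sqrt{2L}.
$$
It follows that $\EE_\nu\|\nabla\ln\nu\|^2\le2H+o(L)$. Integrating by parts on the torus and completing the square, we find
$$
\frac{d}{dv}\EE_\nu\ln\frac1{F_v}
=\frac12\EE_\nu\Big[\langle\nabla\ln F_v,\nabla\ln\nu\rangle-\|\nabla\ln F_v\|^2\Big]
\le\frac18\EE_\nu\|\nabla\ln\nu\|^2\le\frac H4+o(L).
$$
Integrate from $v=1$ to $v=s$ and use~\eqref{eq:ends}. This gives $L\le(s+3)H/4+o(L)$, that is, $T\ge n^{4/(s+3)-o(1)}$. Finally, let $s\to c^2$.
\end{proof}

\section{Conclusion}

When a vanishing fraction of the points may be exceptional, the optimal query exponent of a table sorted by a data-independent order is exactly $(2c^2-1)/c^4$. One order attains it for all approximation factors and all distance scales. In this setting, the advantage of data-dependent hashing can be obtained entirely at query time.

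For a single table without exceptions, we have not determined the exact exponent. It lies between $\max\{\rho,4/(c^2+3)\}$ and $\rho_0$. It also remains open whether the $n^{o(1)}$ factors can be made polylogarithmic, and whether moving the query towards bucket means helps on real datasets.

\end{document}
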